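# Local R-Superlinear Convergence of a Constrained Optimization Approach for Column Sufficient LCP without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen and Zhuo solve the linear complementarity problem (LCP) by minimizing the Fischer–Burmeister residual subject to $y=Mx+q$, with one linear system per iteration. They prove superlinear convergence when the iterates converge to a strictly complementary solution. We keep their search direction and change only the step size rule. Let $M$ be column sufficient, for instance positive semidefinite, and suppose that the iterates have a cluster point or reach a sufficiently small residual. We prove that the whole sequence then converges R-superlinearly to a solution, which may be both degenerate and nonisolated. If the limit has $n_0$ degenerate indices, the distance to the solution set eventually decreases with a fixed order greater than one over every $n_0(n_0+1)/2+1$ iterations. For arbitrary $M$, the same holds if some cluster point is a solution satisfying a local form of column sufficiency. This condition is weaker than strict complementarity and weaker than strong regularity. Two examples with $P_0$ matrices show that this last result fails for the original step size rule, and fails for the new rule if the local condition is dropped.

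*Mathematics subject classification:* 90C33, 65K05.

*Key words:* LCP, Degenerate solution, Column sufficient matrix, Levenberg–Marquardt method, Line search, Superlinear convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)\in R^{2n}$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

We write $X$ for the solution set and $w_i=(x_i,y_i)$ for the $i$th pair of $w$. Norms are Euclidean, and the norm of $R^2$ is written $|\cdot|$. We put

$$\mathcal A=\{(x,y): y=Mx+q\},\qquad L=\{(\xi,\eta):\eta=M\xi\}.$$

An index $i$ is degenerate at $w^*\in X$ if $w_i^*=0$. A solution with no degenerate index is strictly complementary.

The Fischer–Burmeister function [11]

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b$$

vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. With $\phi(w)=(\phi(w_1),\dots,\phi(w_n))^T$, the solutions of (1) are the feasible points of value zero in

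$$\min\ \Psi(w)=\tfrac12\|\phi(w)\|^2\quad\text{s.t.}\quad w\in\mathcal A. \tag{2}$$

Zhang, Chen and Zhuo [23] treat (2) by a descent method whose direction solves

$$\min\ \theta(dw)=\tfrac12\|\phi(w)+V\,dw\|^2+\tfrac12\mu\|dw\|^2\quad\text{s.t.}\quad dw\in L. \tag{3}$$

Here $V$ is a generalized Jacobian of $\phi$ at $w$, and $\mu=\|\phi(w)\|^\delta$ with $\delta\in(0,2]$. This is a Levenberg–Marquardt direction, and it costs one positive definite linear system. They accept the unit step if it reduces $\|\phi\|$ by a fixed factor $\gamma$, and take an Armijo step otherwise. Their main result [23, Theorem 3.1] assumes that the iterates converge to a strictly complementary solution. It states that $\operatorname{dist}(w^k,X)\to0$ superlinearly, and quadratically if $\delta=2$.

Fast convergence of such directions is well understood in two situations. In the first, the generalized Jacobians are nonsingular, so that the solution is isolated [5, 9]. In the second, the equation is smooth and satisfies an error bound [10, 13, 22]; here this amounts to strict complementarity.

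Solutions that are both degenerate and nonisolated have been reached superlinearly by other kinds of steps. The LP-Newton method and constrained Levenberg–Marquardt methods converge quadratically on piecewise smooth reformulations [7, 12]. For the Fischer–Burmeister function, specially constrained subproblems were introduced in [1], with order at least 1.5 for K–T systems; see also [14]. All these subproblems contain inequalities. There are also proximal methods for monotone problems [4, 18] and interior point methods with special predictor steps [19, 20]. For polyhedral projection, a recent semismooth Newton method first moves to an extreme point at which a nonsingular Jacobian exists [6]. We know of no published theorem that gives a superlinear rate for the direction (3) itself at arbitrary solutions of a monotone LCP.

In this paper we show that the direction (3) is enough, provided that the step size is chosen differently. Recall that $M$ is *column sufficient* if

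$$\xi_i(M\xi)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad \xi_i(M\xi)_i=0\ \text{ for all } i.$$

These are exactly the matrices for which $X$ is convex for every $q$. They are $P_0$ matrices, and they include the positive semidefinite, $P$ and sufficient matrices [3]. For every $\delta\in(0,4)$ we prove the following.

- If $M$ is column sufficient, and the iterates have a cluster point or reach a sufficiently small residual, then they converge to a solution at a multi-step superlinear rate (Theorem 3.2). No strict complementarity, nonsingularity, uniqueness or genericity is assumed.
- For arbitrary $M$, the same holds if some cluster point is a solution satisfying a local form of column sufficiency (Theorem 3.1).
- If some cluster point is a strictly complementary solution, then $\operatorname{dist}(w^k,X)\to0$ with Q-order at least $\min\{2,1+\delta\}$ (Theorem 3.3).

The step size rule is Goldstein's two-sided rule [15], applied to $\log\Psi$ in the variable $-\log(1-t)$. We show that a step which fails to give a superlinear reduction pushes a new pair $w_i$ away from the nonnegative quadrant, and that the damping keeps it away long enough to be counted. The idea that a line search can accumulate violated constraints comes from Han's finite method for linear inequalities [16]; see also [2]. The additional difficulties here are the curvature of $\phi$, the regularization, and directions that may be much longer than $\operatorname{dist}(w,X)$. Such long steps also occur in [1]. The index sets in our proofs resemble those of [8], but the algorithm never computes them.

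Section 2 states the algorithm and proves its global convergence. Section 3 contains the local analysis. Section 4 treats the implementation and gives two examples, and Section 5 concludes.

## 2. Algorithm Model and Global Convergence

The generalized Jacobians $V$ of $\phi$ at $w$ act on $u=(\xi,\eta)$ by

$$(Vu)_i=-(\alpha_i\xi_i+\beta_i\eta_i),\qquad(\alpha_i,\beta_i)=(1,1)-\zeta_i.$$

Here $\zeta_i=w_i/|w_i|$ if $w_i\ne0$, and $\zeta_i$ is any vector with $|\zeta_i|\le1$ if $w_i=0$. Every such choice is allowed below.

**Lemma 2.1.** *The following statements hold.*

*(i) $\phi$ is positively homogeneous and Lipschitz continuous with modulus $1+\sqrt2$. The function $\Psi$ is continuously differentiable, and $\nabla\Psi(w)=V^T\phi(w)$.*

*(ii) $\frac12|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|$.*

*(iii) If $\phi(a,b)<|(a,b)|$, then $|\phi(a,b)|\le2\min\{|a|,|b|\}$.*

*(iv) $Vw=\phi(w)$, and $\phi(u_i)-(Vu)_i=|u_i|-\zeta_i^Tu_i\ge0$ for every $u$.*

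*(v) $0\le\alpha_i,\beta_i\le2$ and $\alpha_i+\beta_i\ge\frac12$. If $w_i\ne0$, then $2\alpha_i\beta_i=\phi(w_i)^2/|w_i|^2$. If moreover $x_i\ge y_i$, then*

$$\beta_i\ge\tfrac14,\qquad\alpha_i\le2\phi(w_i)^2/|w_i|^2,\qquad|y_i|\le2|\phi(w_i)|.$$

*The symmetric bounds hold if $x_i\le y_i$.*

*Proof.* For (i) see [5, 11]. Statement (ii) is proved in [21] with the constants $2\mp\sqrt2$. In (iii) we have $a+b>0$, and the bound follows from $\phi(a,b)=-2ab/(|(a,b)|+a+b)$. Statement (iv) follows from the definition of $V$.

For (v), note that $\alpha_i+\beta_i\ge2-\sqrt2$, and that $(1-c-s)^2=2(1-c)(1-s)$ when $c^2+s^2=1$. If $x_i\ge y_i$, then $\beta_i\ge\alpha_i$. The remaining bounds follow from these facts and (ii). $\square$

**Lemma 2.2** (Hoffman [17]). *For matrices $A$ and $E$ there is a constant $C$, depending only on $A$ and $E$, such that every nonempty set $P=\{z:Az\le b,\ Ez=c\}$ satisfies*

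$$\operatorname{dist}(z,P)\le C\big(\|(Az-b)_+\|+\|Ez-c\|\big)\quad\text{for all }z.$$

**Lemma 2.3** ([23, Lemma 2.5]). *If $M$ is a $P_0$ matrix, then every K–T point of (2) solves (1).*

Let $w\in\mathcal A$, $\varepsilon=\|\phi(w)\|>0$ and $\mu=\varepsilon^\delta$. Let $dw$ solve (3), and put

$$w'=w+dw,\qquad p=\phi(w)+V\,dw=Vw'.$$

The optimality condition of (3) is

$$p^TVu+\mu\,dw^Tu=0\quad\text{for all }u\in L. \tag{4}$$

Taking $u=dw$ gives

$$\kappa:=-\frac{\nabla\Psi(w)^Tdw}{\varepsilon^2}=\frac{\|V\,dw\|^2+\mu\|dw\|^2}{\varepsilon^2}=1-\frac{2\theta(dw)}{\varepsilon^2}. \tag{5}$$

Thus $0<\kappa<1$ if $dw\ne0$. An index $k$ on any of these quantities refers to the iterate $w^k$.

**Algorithm 2.1.**

*Step 0.* Choose $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $\delta\in(0,4)$ and $w^0\in\mathcal A$. Set $k=0$.

*Step 1.* If $\varepsilon_k=\|\phi(w^k)\|=0$, stop. Otherwise compute $dw^k$ from (3) with $\mu_k=\varepsilon_k^\delta$. If $dw^k=0$, stop.

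*Step 2.* If $\|\phi(w^k+dw^k)\|\le\min\{\gamma,\varepsilon_k\}\,\varepsilon_k$, set $t_k=1$ and go to Step 4.

*Step 3.* Find any $t_k\in(0,1)$ such that

$$(1-t_k)^{\sigma_2\kappa_k}\varepsilon_k\le\|\phi(w^k+t_k\,dw^k)\|\le(1-t_k)^{\sigma_1\kappa_k}\varepsilon_k. \tag{6}$$

*Step 4.* Set $w^{k+1}=w^k+t_k\,dw^k$, increase $k$ by one and return to Step 1.

**Remark.** (i) All iterates lie in $\mathcal A$, and $\varepsilon_k$ decreases. If the algorithm stops, the last iterate is a K–T point of (2), by (4) or because it solves (1).

(ii) Step 3 can be carried out by bisection. Let $h(t)=\|\phi(w+t\,dw)\|/\varepsilon$. Call $t$ *too small* if $h(t)<(1-t)^{\sigma_2\kappa}$, and *too large* if $h(t)>(1-t)^{\sigma_1\kappa}$. Since $h'(0)=-\kappa$, all $t>0$ near 0 are too small. Since Step 2 has failed, $h(1)>0$, so all $t$ near 1 are too large.

Start from $[0,1]$. Replace the left end by the midpoint if the midpoint is too small, and the right end if it is too large. If this never stopped, both ends would converge to some $t\in(0,1)$ with $(1-t)^{\sigma_1\kappa}\le h(t)\le(1-t)^{\sigma_2\kappa}$, which is impossible.

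(iii) If $M$ is an $R_0$ matrix, then $\phi$ vanishes on $L$ only at 0. By Lemma 2.1(i), the level sets of $\Psi$ on $\mathcal A$ are then bounded, and so are the iterates.

From now on the sequence $\{w^k\}$ is assumed to be infinite.

**Theorem 2.1.** *Every cluster point of a sequence generated by Algorithm 2.1 is a K–T point of (2). If $M$ is a $P_0$ matrix, every cluster point solves (1).*

*Proof.* If $\varepsilon_k\to0$, every cluster point lies in $X$. Suppose that $\varepsilon_k$ has a positive limit. Then Step 2 succeeds only finitely often. For all other $k$, (6) gives $\varepsilon_{k+1}\le e^{-\sigma_1\kappa_kt_k}\varepsilon_k$, so $\kappa_kt_k\to0$. By (5), $\{dw^k\}$ is bounded.

Let $\bar w$ be a cluster point, and pass to a subsequence with $w^k\to\bar w$ and $\kappa_k\to\bar\kappa$. If $\bar\kappa>0$, then $t_k\to0$, and continuous differentiability of $\Psi$ gives

$$\varepsilon_{k+1}^2=\varepsilon_k^2(1-2\kappa_kt_k)+o(t_k).$$

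The left inequality in (6) gives $\varepsilon_{k+1}^2\ge\varepsilon_k^2(1-2\sigma_2\kappa_kt_k)+o(t_k)$. This contradicts $\sigma_2<1$.

Hence $\bar\kappa=0$, and $dw^k\to0$ along the subsequence by (5). Passing to the limit in (4), we get $\nabla\Psi(\bar w)^Tu=0$ for all $u\in L$. So $\bar w$ is a K–T point, and Lemma 2.3 gives the last claim. $\square$

## 3. Local Convergence

For a partition $(B,N,J)$ of $\{1,\dots,n\}$, consider the implication

$$(\xi,\eta)\in L,\quad\eta_B=0,\quad\xi_N=0,\quad\xi_i\eta_i\le0\ \ (i\in J)\qquad\Longrightarrow\qquad\xi_i\eta_i=0\ \ (i\in J). \tag{7}$$

**Assumption 3.1.** The point $w^*$ solves (1), and (7) holds for

$$B^*=\{i:x_i^*>0\},\qquad N^*=\{i:y_i^*>0\},\qquad J^*=\{i:w_i^*=0\}.$$

Every solution satisfies this assumption if $M$ is column sufficient. For arbitrary $M$, it holds at strictly complementary solutions, since $J^*=\emptyset$. It also holds at strongly regular solutions. There $M_{B^*B^*}$ is nonsingular and its Schur complement on $J^*$ is a $P$ matrix, so the hypotheses in (7) force $\xi=0$.

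For $w\in\mathcal A$ with $0<\varepsilon=\|\phi(w)\|\le1$, put

$$\nu=\varepsilon^{\delta/4},\qquad\rho=\varepsilon/\nu,\qquad\omega=\nu\varepsilon.$$

All three quantities increase with $\varepsilon$ and tend to zero with it. They satisfy

$$\varepsilon^2\le\omega\le\varepsilon\le\rho,\qquad\omega\rho=\varepsilon^2,\qquad\mu\rho^2=\omega^2.$$

We associate with $w$ the partition

$$J=\{i:|w_i|\le\rho\},\qquad B=\{i\notin J:x_i\ge y_i\},\qquad N=\{i\notin J:x_i<y_i\}$$

and the affine set

$$S=\{\hat w\in\mathcal A:\ \hat y_B=0,\ \hat x_N=0,\ \hat w_i=0\ (i\in J)\}.$$

By Lemma 2.1(ii), $w$ violates each equation defining $S$ by at most $2\rho$. We call $w$ *admissible* if $S\ne\emptyset$ and (7) holds for its partition.

In Lemmas 3.2–3.4, all constants depend only on $M$, $\delta$, $\sigma_1$ and $\sigma_2$. The value of an unnumbered $C$ may change from line to line.

**Lemma 3.1.** *(i) If $w^*$ satisfies Assumption 3.1, then every $w\in\mathcal A\setminus X$ close enough to $w^*$ is admissible.*

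*(ii) If $M$ is column sufficient, then every $w\in\mathcal A\setminus X$ with $\|\phi(w)\|$ small enough is admissible.*

*Proof.* (i) Near $w^*$ we have $B^*\subseteq B$ and $N^*\subseteq N$, so $J\subseteq J^*$ and $w^*\in S$. A vector that satisfies the hypotheses in (7) for $(B,N,J)$ also satisfies them for $(B^*,N^*,J^*)$. Hence (7) holds for $(B,N,J)$.

(ii) Now (7) holds for every partition. If the equations defining $S$ are inconsistent on $\mathcal A$, their least squares residual on $\mathcal A$ is positive. There are finitely many partitions, so this cannot happen when $\rho$ is small. $\square$

The next lemma shows that the point $w'=w+dw$ is almost complementary, although it may have large negative entries.

**Lemma 3.2.** *If $w$ is admissible, then*

$$\|dw\|\le C\rho,\qquad\|p\|\le C\omega,\qquad1-\kappa\le C\nu^2. \tag{8}$$

*Moreover, for every $i$,*

$$\min\{|x_i'|,|y_i'|\}\le C\omega,\qquad\alpha_i|x_i'|+\beta_i|y_i'|\le C\omega, \tag{9}$$

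$$|x_iy_i'-y_ix_i'|\le C\varepsilon|w_i|. \tag{10}$$

*Proof.* By Lemma 2.2 there is $\hat w\in S$ with $\|\hat w-w\|\le C\rho$. For $i\in J$ we have $(V\hat w)_i=0$. For $i\in B$, Lemma 2.1(v) and $|w_i|>\rho$ give

$$|(V\hat w)_i|=\alpha_i|\hat x_i|\le\frac{2\varepsilon^2}{|w_i|^2}\,(|w_i|+C\rho)\le C\omega. \tag{11}$$

The case $i\in N$ is symmetric. Since $\hat w-w\in L$ and $\phi(w)+V(\hat w-w)=V\hat w$,

$$\|p\|^2+\mu\|dw\|^2=2\theta(dw)\le2\theta(\hat w-w)\le C\omega^2+C\mu\rho^2\le C\omega^2.$$

Together with (5), this proves (8).

Let $i\in B$. Since $\|dw\|\le C\rho$, the calculation in (11) also gives $\alpha_i|x_i'|\le C\omega$. Hence $|y_i'|\le4(|p_i|+\alpha_i|x_i'|)\le C\omega$. In the same way, $|x_i'|\le C\omega$ for $i\in N$.

For $i\in J$, let $Q_i$ be whichever of the closed second and fourth quadrants is nearer to $w_i'$. If $x_i'y_i'\le0$, then $w_i'\in Q_i$. Otherwise $|p_i|=\alpha_i|x_i'|+\beta_i|y_i'|$, and

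$$\operatorname{dist}(w_i',Q_i)=\min\{|x_i'|,|y_i'|\}\le2|p_i|.$$

So $w'-\hat w$ violates the constraints of the polyhedral cone

$$\{u=(\xi,\eta)\in L:\ \eta_B=0,\ \xi_N=0,\ u_i\in Q_i\ (i\in J)\}$$

by at most $C\omega$. There are finitely many such cones. By Lemma 2.2, the cone contains a vector $u$ with $\|u-(w'-\hat w)\|\le C\omega$. For $i\in J$ we have $\hat w_i=0$, and $\xi_i\eta_i=0$ by (7). This proves the first bound in (9) for all $i$. Consequently one of $\alpha_i|x_i'|$ and $\beta_i|y_i'|$ is at most $C\omega$. They differ by at most $|p_i|$, which gives the second bound.

For (10) we may assume that $w_i\ne0$ and $x_i\ge y_i$. Then $|y_i'|\le C\omega$ by (9), so $|x_iy_i'|\le C\varepsilon|w_i|$. If $|w_i|>\rho$, then $|x_i'|\le C|w_i|$ and $|y_i|\le2\varepsilon$, which gives (10). If $|w_i|\le\rho$, then $|x_i'|\le C\rho$. Also $y_i^2\le4\phi(w_i)^2\le16\alpha_i|w_i|^2$ by Lemma 2.1(v). Therefore

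$$(y_ix_i')^2\le16|w_i|^2\,(\alpha_i|x_i'|)\,|x_i'|\le C|w_i|^2\omega\rho=C\varepsilon^2|w_i|^2.\qquad\square$$

For a constant $\vartheta\in(0,\frac12]$, to be fixed in the next lemma, define

$$f(v)=\phi(v)-\tfrac{\vartheta}{2}|v|,\qquad v\in R^2.$$

This function is positively homogeneous and Lipschitz continuous with modulus 3. It is positive when $v$ makes more than a certain fixed angle with the nonnegative quadrant.

**Lemma 3.3.** *There are positive constants $\vartheta$, $K$, $c_1$ and $C_1$ with the following properties. Let $w$ be admissible, let $t\in(0,1)$ satisfy (6), and put $w^+=w+t\,dw$ and $\varepsilon_+=\|\phi(w^+)\|$.*

*(i) If $f(w_i)>0$, then $f(w_i^+)\ge(1-t)f(w_i)-C_1t\omega$.*

*(ii) If $\varepsilon_+\ge K\omega$, then there is an index $j$ with*

$$f(w_j)\le0,\qquad f(w_j^+)\ge c_1\max\{\sqrt t\,\varepsilon_+,\ \varepsilon_+^2/\rho\}.$$

*Proof.* In this proof, unnumbered constants do not depend on $\vartheta$ or $K$. Note that $w^+=(1-t)w+tw'$.

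If $f(w_i)>0$, Lemma 2.1(v) gives $\alpha_i\beta_i\ge\vartheta^2/8$, and hence $\alpha_i,\beta_i\ge\vartheta^2/16$. By (9),

$$f(w_i)>0\quad\Longrightarrow\quad|w_i'|\le C\vartheta^{-2}\omega. \tag{12}$$

Since $f(w_i^+)\ge(1-t)f(w_i)-3t|w_i'|$, statement (i) holds for any fixed $\vartheta$. We prove (ii) in four parts.

*(a) Choice of $j$.* The left inequality in (6) and $\kappa\le1$ give $(1-t)^{\sigma_2}\varepsilon\le\varepsilon_+$. Therefore

$$(1-t)\varepsilon\le(1-t)^{1-\sigma_2}\varepsilon_+\le\big(1-(1-\sigma_2)t\big)\varepsilon_+. \tag{13}$$

Let $\ell=Vw^+=(1-t)\phi(w)+tp$. By (8), $\|p\|\le C\varepsilon_+/K$. For large $K$ it follows that

$$\|\ell\|\le\big(1-\tfrac12(1-\sigma_2)t\big)\varepsilon_+.$$

Thus $\varepsilon_+^2-\|\ell\|^2\ge\frac12(1-\sigma_2)t\varepsilon_+^2$. With $c_0=(1-\sigma_2)/(2n)$, some index $j$ satisfies

$$\phi(w_j^+)^2-\ell_j^2\ge c_0t\varepsilon_+^2.$$

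Write $v=w_j^+$ and $\Delta=\phi(v)-\ell_j$. By Lemma 2.1(iv), $\Delta=|v|-\zeta_j^Tv\ge0$. As $\Delta\,(\phi(v)+\ell_j)>0$, we have $\phi(v)>|\ell_j|$. Hence

$$\phi(v)\ge\sqrt{c_0t}\,\varepsilon_+,\qquad\Delta<2\phi(v),\qquad2\Delta\,\phi(v)\ge c_0t\varepsilon_+^2. \tag{14}$$

*(b) We have $\phi(v)\ge\vartheta|v|$ if $\vartheta$ is small and $K$ is large.* Suppose that $\phi(v)<\vartheta|v|$. Lemma 2.1(iii) gives $\phi(v)\le2\min\{|x_j^+|,|y_j^+|\}$.

If $w_j=0$, then $v=tw_j'$, and (9) yields $\phi(v)\le Ct\varepsilon_+/K$. For large $K$ this contradicts (14). So $w_j\ne0$, and by symmetry we may assume $x_j\ge y_j$. Then $|y_j|\le2\varepsilon$ and $|y_j'|\le C\omega$. By (13) and (14),

$$\sqrt{c_0t}\,\varepsilon_+\le2|y_j^+|\le\big(4(1-t)^{1-\sigma_2}+C/K\big)\varepsilon_+.$$

For large $K$ this forces $1-t\ge s_0$, where $s_0>0$ depends only on $n$ and $\sigma_2$. So $\varepsilon_+\ge s_0\varepsilon$ by (13).

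Next, $\Delta<2\phi(v)<|v|$ shows that $\zeta_j^Tv>0$. Using (10), we get

$$\Delta=\frac{|v|^2-(\zeta_j^Tv)^2}{|v|+\zeta_j^Tv}\le\frac{\det(\zeta_j,v)^2}{|v|}=\frac{t^2(x_jy_j'-y_jx_j')^2}{|w_j|^2\,|v|}\le\frac{Ct^2\varepsilon^2}{|v|}.$$

Now (14) gives

$$c_0t\varepsilon_+^2\le C\vartheta t^2\varepsilon^2\le C\vartheta s_0^{-2}\,t\varepsilon_+^2.$$

We fix $\vartheta$ so small that this is impossible.

*(c) We have $f(w_j)\le0$ if $K$ is large.* Since $|w_j|=\zeta_j^Tw_j$, the triangle inequality gives

$$\Delta\le t\big(|w_j'|-\zeta_j^Tw_j'\big)\le2t|w_j'|.$$

If $f(w_j)>0$, then (12), (14) and $\phi(v)\le\varepsilon_+$ imply $c_0t\varepsilon_+^2\le C\vartheta^{-2}t\varepsilon_+^2/K$. We fix $K$ so large that this is impossible and that (a) and (b) hold.

*(d) The lower bounds.* By (b) and (14),

$$f(v)\ge\tfrac12\phi(v)\ge\tfrac12\sqrt{c_0t}\,\varepsilon_+.$$

By (c) and (8), $f(v)\le f(v)-f(w_j)\le Ct\rho$. Hence $\frac14c_0t\varepsilon_+^2\le f(v)^2\le Ct\rho f(v)$. Division by $Ct\rho$ gives the second lower bound. $\square$

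We now count how many steps without a superlinear reduction can follow one another. Put

$$\lambda=1+\sigma_1\delta/4.$$

**Lemma 3.4.** *There are constants $\varepsilon_*\in(0,1]$ and $C_2\ge1$ with the following property. Let $0\le n_0\le n$ and $m=n_0(n_0+1)/2+1$. Suppose that $\varepsilon_k\le\varepsilon_*$ and that $w^k,\dots,w^{k+m-1}$ are admissible. Suppose also that at most $n_0$ indices $i$ satisfy $f(w_i^l)>0$ for some $l\in\{k+1,\dots,k+m\}$. Then*

$$\varepsilon_{k+m}\le C_2\,\varepsilon_k^{\lambda}. \tag{15}$$

*Proof.* Take $k=0$, and write $f_i^l=f(w_i^l)$. Fix $\tau\in(0,\frac12]$, and then $C_2\ge\max\{1,K\}$, such that

$$(1-\tau)^n\,(c_1/4+C_1)>C_1,\qquad c_1\sqrt\tau\,C_2>2C_1. \tag{16}$$

By (8), $\kappa_l\ge\underline\kappa:=1-C\nu_0^2$ for $0\le l<m$. Since $\nu^2\log\nu\to0$ as $\nu\to0$, we can choose $\varepsilon_*$ so that $\varepsilon_0\le\varepsilon_*$ implies

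$$\underline\kappa>0,\qquad\nu_0^{1/\underline\kappa}\ge\nu_0/2.$$

Suppose that (15) fails, that is, $\varepsilon_m>C_2\nu_0^{\sigma_1}\varepsilon_0$. For $0\le l<m$ we then have

$$\varepsilon_{l+1}\ge\varepsilon_m>C_2\omega_0\ge C_2\omega_l\ge\varepsilon_l^2.$$

So each of these steps is chosen in Step 3, and Lemma 3.3(ii) applies to it. Let $j_l$ be the index that it provides. In particular,

$$f_{j_l}^l\le0<f_{j_l}^{l+1}. \tag{17}$$

If $l<i<m$ and $f_j^i>0$, Lemma 3.3(i) and $\omega_i\le\omega_l$ give

$$f_j^{i+1}+C_1\omega_l\ge(1-t_i)(f_j^i+C_1\omega_l).$$

Hence, if $l<r\le m$ and $f_j^i>0$ for all $l<i<r$, then

$$f_j^r\ge\Pi\,(f_j^{l+1}+C_1\omega_l)-C_1\omega_l,\qquad\Pi=\prod_{l<i<r}(1-t_i). \tag{18}$$

Call step $l$ *short* if $t_l\le\tau$, and *long* otherwise.

*Claim 1. If steps $l,\dots,r-1$ are short and $0<r-l\le n$, then $f_{j_l}^r>0$.*

By (13), $\varepsilon_{l+1}\ge\varepsilon_l/2$. So $f_{j_l}^{l+1}\ge c_1\varepsilon_l^2/(4\rho_l)=c_1\omega_l/4$. Also $\Pi\ge(1-\tau)^n$. The claim follows from (16) and (18) by induction on $r$.

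*Claim 2. If step $l$ is long, then $f_{j_l}^r>0$ for all $l<r\le m$.*

Put $a=1/(\sigma_1\underline\kappa)>1$. The right inequality in (6) gives $\Pi\ge(\varepsilon_r/\varepsilon_{l+1})^a$. Since $\varepsilon_{l+1}\le\varepsilon_0$,

$$\Pi\,\frac{\varepsilon_{l+1}}{\varepsilon_0}\ge\Big(\frac{\varepsilon_r}{\varepsilon_0}\Big)^a\ge(C_2\nu_0^{\sigma_1})^a\ge\tfrac12C_2\nu_0.$$

We also have $f_{j_l}^{l+1}\ge c_1\sqrt\tau\,\varepsilon_{l+1}$. By induction on $r$, (16) and (18) give

$$f_{j_l}^r\ge\big(\tfrac12c_1\sqrt\tau\,C_2-C_1\big)\omega_0>0,$$

which proves the claim.

By (17), $j_r\ne j_l$ whenever $f_{j_l}^r>0$ and $r<m$. Divide the steps $0,\dots,m-1$ into consecutive blocks, closing a block after each long step. Consider a block preceded by $h$ long steps. By Claim 2, the indices of these long steps differ from one another and from all indices $j_l$ of the block. By Claim 1, any $n+1$ or fewer consecutive steps of the block have distinct indices. Only $n_0$ indices are available, so the block has at most $n_0-h$ steps. Therefore

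$$m\le n_0+(n_0-1)+\dots+1=m-1,$$

a contradiction. $\square$

We can now prove the main results.

**Theorem 3.1.** *Let $M$ be arbitrary, and let $\{w^k\}$ be generated by Algorithm 2.1. Suppose that some cluster point $w^*$ satisfies Assumption 3.1. Put $n_0=|J^*|$, $m=n_0(n_0+1)/2+1$ and $\lambda=1+\sigma_1\delta/4$. Then $w^k\to w^*$, and*

$$\operatorname{dist}(w^{k+m},X)=O\big(\operatorname{dist}(w^k,X)^{\lambda}\big),\qquad\|w^k-w^*\|=O\big(\operatorname{dist}(w^k,X)^{1-\delta/4}\big). \tag{19}$$

*In particular, $\{w^k\}$ converges with R-order at least $\lambda^{1/m}>1$. If $j$ is an integer with $\lambda^j(1-\delta/4)\ge2$, then $\|w^{k+jm}-w^*\|=O(\|w^k-w^*\|^2)$.*

*Proof.* Let $U=\{w\in\mathcal A:\|w-w^*\|\le2r\}$. Choose $r>0$ so small that:

- every point of $U\setminus X$ is admissible;
- $\varepsilon\le\varepsilon_*$ and $C_2\varepsilon^{\lambda-1}\le\frac12$ on $U$;
- $f(w_i)<0$ for all $w\in U$ and $i\notin J^*$.

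This is possible by Lemma 3.1(i), and because $f(w_i^*)=-\frac\vartheta2|w_i^*|<0$ for $i\notin J^*$.

Suppose that $w^k,\dots,w^l\in U$. By Lemma 3.4, the residual is at least halved over any $m$ consecutive steps between $k$ and $l$. By (8),

$$\sum_{i=k}^{l}\|dw^i\|\le Cm\rho_k\sum_{h=0}^\infty2^{-h(1-\delta/4)}=C_3\rho_k, \tag{20}$$

where $C_3$ does not depend on $k$ or $l$. Since $w^*\in X$ is a cluster point, there is $k_0$ with $\|w^{k_0}-w^*\|\le r$ and $C_3\rho_{k_0}\le r$. By induction, (20) shows that all later iterates lie in $U$. It also shows that the sequence converges. The limit is $w^*$, and for $k\ge k_0$,

$$\varepsilon_{k+m}\le C_2\varepsilon_k^\lambda,\qquad\|w^k-w^*\|\le C_3\varepsilon_k^{1-\delta/4}.$$

It remains to compare $\varepsilon_k$ with $\operatorname{dist}(w^k,X)$. Lemma 2.1(i) gives $\varepsilon_k\le3\operatorname{dist}(w^k,X)$. Conversely, select a smaller coordinate in each pair $w_i^k$. The nonnegative points of $\mathcal A$ that vanish in the selected coordinates form a polyhedron contained in $X$. For large $k$ it contains $w^*$. Lemmas 2.2 and 2.1(ii) then give $\operatorname{dist}(w^k,X)\le C\varepsilon_k$. This proves (19), and the other assertions follow by iterating (19). $\square$

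For column sufficient matrices the estimate is uniform on a level set, even if $X$ is unbounded.

**Theorem 3.2.** *Let $M$ be column sufficient. There is $\bar\varepsilon>0$, depending on $M$, $q$ and the parameters, with the following property. Suppose that a sequence generated by Algorithm 2.1 has a cluster point, or satisfies $\varepsilon_k\le\bar\varepsilon$ for some $k$. Then it converges to a solution $w^*$ of (1), and the conclusions of Theorem 3.1 hold. Moreover, with $\bar m=n(n+1)/2+1$,*

$$\varepsilon_{k+\bar m}\le C_2\,\varepsilon_k^{\lambda}\quad\text{whenever }\varepsilon_k\le\bar\varepsilon, \tag{21}$$

*where $C_2$ depends neither on $q$ nor on $w^0$. If $M$ is also an $R_0$ matrix, these conclusions hold for every $w^0\in\mathcal A$.*

*Proof.* Choose $\bar\varepsilon\le\varepsilon_*$ so small that Lemma 3.1(ii) applies and $C_2\bar\varepsilon^{\lambda-1}\le\frac12$. If there is a cluster point, it solves (1) by Theorem 2.1, so $\varepsilon_k\to0$. In either case, $\varepsilon_k\le\bar\varepsilon$ from some index on, and all these iterates are admissible.

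Lemma 3.4 with $n_0=n$ gives (21). As in (20), $\sum_k\|dw^k\|<\infty$. Hence the sequence converges to a solution, which satisfies Assumption 3.1, and Theorem 3.1 applies. The last claim follows from Remark (iii). $\square$

Finally, we show that the new rule loses nothing in the case treated in [23]. For $\delta\le2$, the order below is the one known for smooth equations under an error bound [10, 13]. The range $2<\delta<4$ uses the second order bound on $\alpha_i$ in Lemma 2.1(v).

**Theorem 3.3.** *Let $M$ be arbitrary and $\delta\in(0,4)$. Let $\{w^k\}$ be generated by Algorithm 2.1, or by the method of [23] with this $\delta$. If some cluster point $w^*$ is a strictly complementary solution, then $w^k\to w^*$ and*

$$\operatorname{dist}(w^{k+1},X)=O\big(\operatorname{dist}(w^k,X)^{\min\{2,1+\delta\}}\big).$$

*Proof.* Here constants may depend on $w^*$. Define $(Aw)_i=y_i$ for $i\in B^*$ and $(Aw)_i=x_i$ for $i\in N^*$. Then $Aw^*=0$, and near $w^*$ we have $\frac12\|Aw\|\le\|\phi(w)\|\le4\|Aw\|$.

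Let $w\in\mathcal A\setminus X$ be near $w^*$. By (8), so is $w'$. By Lemma 2.1(v), $V=-(DA+E)$, where $D$ is diagonal with entries in $[\frac14,2]$ and $\|E\|\le C\varepsilon^2$.

Let $P$ be the orthogonal projector onto the orthogonal complement of $L\cap\ker A$ in $L$. Every $u\in L$ satisfies $APu=Au$ and $\|Pu\|\le C\|Au\|$. Put $z=\|Aw'\|$ and $u=P(w'-w^*)$, so that $Au=Aw'$ and $\|u\|\le Cz$. Then

$$dw^Tu=\|u\|^2-u^TP(w-w^*)\ge-C\varepsilon z,$$

$$p^TVu=(DAw'+Ew')^T(DAw'+Eu)\ge\tfrac1{16}z^2-C\varepsilon^2z.$$

Substituting in (4), we obtain

$$\|\phi(w')\|\le4z\le C(\varepsilon^2+\varepsilon^{1+\delta}). \tag{22}$$

The method of [23] therefore accepts the unit step near $w^*$, and this step at least halves the residual. The argument following (20), with $m=1$, gives $w^k\to w^*$. The rate for $\varepsilon_k$ is (22).

For Algorithm 2.1, Theorem 3.1 with $m=1$ gives $w^k\to w^*$ and $\varepsilon_{k+1}/\varepsilon_k\to0$. If $t_k=1$, then (22) applies directly. For the other steps, (13) shows that $t_k\to1$ and that

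$$\varepsilon_{k+1}\le4\|Aw^{k+1}\|\le8(1-t_k)\varepsilon_k+4z_k\le8(1-t_k)^{1-\sigma_2}\varepsilon_{k+1}+4z_k.$$

So $\varepsilon_{k+1}\le8z_k$ for large $k$, and (22) applies again. For both methods, $\varepsilon_k$ is comparable to $\operatorname{dist}(w^k,X)$, as in the proof of Theorem 3.1. $\square$

## 4. Implementation and Examples

Put $W=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)M$. The direction is obtained from

$$\big(W^TW+\mu(I+M^TM)\big)dx=W^T\phi(w),\qquad dy=M\,dx.$$

Each trial step in the line search then costs $O(n)$ operations.

Under the hypotheses of Theorem 3.1, the bisection in Remark (ii) needs $O(\log(1/\varepsilon_k))$ trials. To see this, let $k$ be large, so that $\kappa\ge\frac12$ and $h(1)>\varepsilon$. By (8), $h$ has Lipschitz modulus at most $C/\varepsilon$. The gradient of $\phi^2$ is positively homogeneous and smooth away from 0, hence globally Lipschitz. This gives $h(t)^2\le1-2\kappa t+Ct^2/\varepsilon^2$.

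Consequently there is a constant $a$ such that all positive $t\le\varepsilon^a$ are too small and all $t\ge1-\varepsilon^a$ are too large. A bisection interval shorter than $\varepsilon^a/2$ therefore lies in $[\varepsilon^a/2,\,1-\varepsilon^a/2]$. On this set the two bounds for $h$ differ by at least a fixed power of $\varepsilon$. These bounds and $h$ have Lipschitz moduli at most a fixed power of $1/\varepsilon$. So the bisection stops before its interval becomes shorter than a fixed power of $\varepsilon$.

The following examples are treated analytically. In both, $M$ is strictly lower triangular and hence a $P_0$ matrix.

**Example 4.1.** *For any $\gamma\in(0,1)$ and $\delta>0$, the method of [23] can converge only linearly to a solution satisfying Assumption 3.1.*

Take indices modulo 4, and let $e_i$ be the unit vectors of $R^4$. Choose $b>0$ with $g:=b^2/(1+2b^2)<\gamma$, and define $T\in R^{4\times4}$ by $(Tu)_i=b(u_i+u_{i+1})$. Let

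$$M=\begin{pmatrix}0&0\\T&0\end{pmatrix},\qquad q=(0,0,0,0,1,1,1,1)^T.$$

At the solution $x^*=0$, the first four indices are degenerate. Their $\eta$-components vanish on $L$, so Assumption 3.1 holds.

Consider $x=(u,0)$, where $u$ is small and has no zero entry. Then $\|\phi(w)\|=2\|\min\{u,0\}\|$, and (3) gives $x'=(u',0)$. We have $I+T^TT=(1+2b^2)G$, where $G$ is the circulant matrix with first row $(1,g,0,g)$. With $\hat\mu=(1+2b^2)\mu/4$, condition (4) reads

$$u_l'=-\hat\mu\,\big(G(u'-u)\big)_l\ \text{ if }u_l<0,\qquad\big(G(u'-u)\big)_l=0\ \text{ if }u_l>0. \tag{23}$$

Suppose that

$$u=a(-e_i+r),\qquad a>0,\quad r_i=0,\quad r_{i+1}>0,\quad r_{i+2}<0,\quad r_{i+3}<0. \tag{24}$$

The system (23) is nonsingular at $\hat\mu=0$. Hence $u'/a\to-ge_{i+1}$ as $(a,r)\to0$. In the same limit, the components $i,i+1,i+2,i+3$ of $G(u'-u)/a$ tend to

$$1-g^2,\qquad0,\qquad-g^2,\qquad g.$$

By (23), $u_{i+2}'>0$, $u_{i+3}'<0$ and $u_i'<0$, and these three entries are $O(a\hat\mu)$. So $u'$ has the form (24) with $i+1$ in place of $i$, with $a'/a\to g$ and $r'=O(a^\delta)$.

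Start from (24) with $a$ and $r$ small enough. Since $g<\gamma$, the method of [23] accepts every unit step, and the form (24) is preserved. Thus $w^k\to w^*$ and $\varepsilon_{k+1}/\varepsilon_k\to g>0$.

**Example 4.2.** *In Theorem 3.1, condition (7) cannot be replaced by the $P_0$ property.*

Let $n=4$, and define $M$ and $q$ by

$$y_1=0,\qquad y_2=x_1-1,\qquad y_3=1+x_2,\qquad y_4=1+b(x_1+x_2-1).$$

Consider points near the solution $x^*=(1,0,0,0)$ with $x_3=x_4=0$. Subproblem (3) gives $dx_3=dx_4=0$. In the coordinates $s=-(x_2+y_2)/\sqrt2$ and $z=(x_2-y_2)/\sqrt2$, the only nonzero component of $\phi(w)$ is $\sqrt{s^2+z^2}+\sqrt2\,s$, and

$$\|dw\|^2=2\big((1+b^2)\,ds^2+dz^2\big).$$

Fix $\sigma\in(\sigma_1,\sigma_2)$ and put $t_*=1-2^{-1/\sigma}\in(\frac12,1)$. Choose $\chi\in(0,\pi/2)$, and then $b$, so that

$$\frac12+\frac{\sin^2\chi}{1+\sqrt2\cos\chi}=t_*,\qquad1+b^2=\frac{3(\cos\chi+\sqrt2)}{\cos\chi}.$$

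Let $(s,z)=a(\cos\chi,\pm\sin\chi)$ with $a>0$. The gradient of the residual is $(\cos\chi+\sqrt2,\pm\sin\chi)$, so $(ds,dz)$ is a positive multiple of $-(\cos\chi,\pm3\sin\chi)$. The search ray therefore passes through $\frac a2(\cos\chi,\mp\sin\chi)$, where the residual is $\varepsilon/2$. By (5), the corresponding step satisfies $t\kappa=t_*$.

The gradient is nonzero and independent of $a$, so $\kappa\to1$ as $a\to0$. For small $a$, this step thus lies in $(0,1)$ and satisfies (6).

Step 2 fails for small $a$. Indeed, $z'$ and $z$ have opposite signs, $|z'|\ge\frac a2\sin\chi$, and $p_2=(1-\kappa)\varepsilon\ge0$. By Lemma 2.1(iv),

$$\phi(w_2')\ge(1-\cos\chi)\,|w_2'|\ge\tfrac a2(1-\cos\chi)\sin\chi>\varepsilon^2.$$

Hence Algorithm 2.1 admits a sequence that converges to $w^*$ with $\varepsilon_{k+1}=\varepsilon_k/2$ for all $k$.

## 5. Conclusion

With the step size rule of Algorithm 2.1, the direction of [23] no longer needs strict complementarity. For column sufficient $M$, every sequence that has a cluster point or reaches a small enough residual converges R-superlinearly. For general $M$, it is enough that a cluster point satisfies Assumption 3.1. The methods of [7, 12] have a better local order at degenerate solutions, but they solve inequality constrained subproblems. Algorithm 2.1 solves one linear system per iteration and decreases $\Psi$ at every step.

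Some questions remain open. The rate at degenerate solutions is a multi-step rate, and we do not know whether the number $n_0(n_0+1)/2+1$ can be reduced. The matrix in Example 4.1 is not column sufficient, so the behaviour of the original step size rule on that class is not settled. Finally, if $M$ is not an $R_0$ matrix, our results do not exclude iterates that diverge with residuals bounded away from zero.
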